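# A Tight NP-Hardness Threshold for the Grouping Subproblem of Multi-task AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-task AUC model of Yang et al. (2019) groups its users by penalizing the squared singular values of a parameter matrix beyond the first $\kappa$. The proximal map of this penalty has a closed form, but the guarantees for the resulting method concern only critical points. We ask how close to the global optimum any efficient method can get. Suppose that every user's square AUC loss has a curvature matrix between $\mu I$ and $LI$, that the penalty has weight $\lambda_2$, and that $\kappa$ is part of the input. With the personalized factor held fixed, one singular value shrinkage comes within a factor
$$R=\frac{L(\mu+\lambda_2)}{\mu(L+\lambda_2)}$$
of the optimum. We prove that achieving $R-\varepsilon$ is NP-hard, for all fixed rational $0<\mu<L$ and $\lambda_2>0$. The lower bound persists when the personalized factor is optimized too. Under a hard rank constraint, the threshold is the condition number $L/\mu$. Our main tool is a new NP-hardness theorem for detecting nearly flat vectors in a subspace, proved with the density Hales–Jewett theorem. It also shows that QP-Ratio is NP-hard to approximate within any constant.

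## Introduction

People who annotate the same images often disagree, and their disagreements tend to follow group lines. Yang et al. (2019) model this by giving each user a linear scorer with a consensus part, a group part and a personalized part. They train the scorers with a square surrogate of AUC and couple the group parts through a non-convex spectral penalty. Their Proposition 2 solves the proximal problem of this penalty by shrinking singular values. Their Theorem 2 studies the convergence of proximal gradient steps to critical points.

Two questions remain. The first concerns the closed form. It is exact when the quadratic term treats all users and all directions alike, whereas the actual loss has a different curvature matrix for each user. Can the formula be extended to this case, at least when the matrices are well conditioned?

The second concerns the quality of the output. A critical point need not have a small objective value. What is the best global guarantee that this method, or any other polynomial-time method, could have?

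We answer both questions for the *grouping subproblem*, which optimizes the consensus and group parts while the personalized part is held fixed. The number of groups is part of the input. Our contributions are the following.

a) We observe that one shrinkage of the users' individual solutions achieves the ratio $R$ (Theorem 1).

b) We prove that it is NP-hard to tell whether a subspace contains a nearly flat vector or is almost orthogonal to every vector with entries in $\{-1,0,1\}$ (Theorem 2).

c) We deduce that every constant ratio below $R$ is NP-hard, both for the subproblem and for the full three-factor model (Theorem 3).

Unless $\mathsf P=\mathsf{NP}$, no polynomial amount of further computation improves the worst-case constant of a single shrinkage on the subproblem.

## Related Work

**Low-rank multi-task learning.** The spectral penalty was introduced by Xu et al. (2015). Related low-rank models admit global guarantees under statistical or restricted-curvature assumptions; see Ding, Du, and Fang (2026) and McRae and Zhang (2026). The latter also construct spurious local minima. Such examples concern a particular landscape, while our lower bound covers all polynomial-time algorithms.

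**Hardness of low-rank fitting.** The closest earlier results concern weighted low-rank approximation. Gillis and Glineur (2011) prove NP-hardness at high accuracy, already for rank one. Razenshteyn, Song, and Woodruff (2016) obtain hardness for some constant ratio under an average-case hypothesis. Hardness results for matrix completion (Hardt et al. 2014; Chawin and Haviv 2025) involve unobserved entries, and hence directions of zero curvature. We know of no earlier result that identifies the best ratio as a function of the conditioning. Our instances use general curvature matrices, as the AUC model permits, so they do not settle the case of entrywise weights.

**Structured vectors in subspaces.** Large gaps for finding analytically sparse vectors in a subspace have been derived from the Small-Set Expansion Hypothesis or the Exponential Time Hypothesis (Raghavendra and Steurer 2010; Barak et al. 2012). For QP-Ratio, Bhaskara et al. (2012) prove APX-hardness, and hardness within every constant under a hypothesis on random $k$-AND instances. We assume only $\mathsf P\ne\mathsf{NP}$.

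Our reduction starts from Smooth Label Cover (Guruswami et al. 2016). Its encoding as a subspace and the decoding in Lemma 1 follow Briët, Regev, and Saket (2017). Verbitsky (1996) used the density Hales–Jewett theorem for gap amplification in parallel repetition, and our random-sign sums are the sketches of Alon, Matias, and Szegedy (1999). The new step forces every vector of a negative instance to spread its energy over many orders of magnitude.

## Model Formulation

### Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. All projections are orthogonal. Inputs are rational numbers written in binary.

### Problem Settings

There are $U$ users and $d$ features. User $i$ has positive examples $\mathcal S_{+,i}$, negative examples $\mathcal S_{-,i}$, and the loss
$$\ell_i(w)=\frac1{|\mathcal S_{+,i}||\mathcal S_{-,i}|}\sum_{x\in\mathcal S_{+,i}}\ \sum_{x'\in\mathcal S_{-,i}}\big(1-w^\top(x-x')\big)^2 .$$
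Let $\theta\in\mathbb R^d$, and let $G,P\in\mathbb R^{d\times U}$ have columns $G_i,P_i$. For $\kappa<\min\{d,U\}$, the objective of Yang et al. (2019) is
$$\mathcal F(\theta,G,P)=\sum_i\ell_i(\theta+G_i+P_i)+\lambda_1\|\theta\|^2+\lambda_2\sum_{j>\kappa}\sigma_j^2(G)+\lambda_3\sum_i\|P_i\| .$$
An infinite weight stands for a constraint. Thus $\lambda_2=\infty$ means $\operatorname{rank}G\le\kappa$, and $\lambda_3=\infty$ gives the grouping subproblem with $P=0$.

### Regularization

Let $\mathcal Q$ be the set of projections of rank $d-\kappa$ on $\mathbb R^d$. By the Eckart–Young theorem,
$$\sum_{j>\kappa}\sigma_j^2(G)=\min_{Q\in\mathcal Q}\sum_i\|QG_i\|^2. \tag{1}$$

### Empirical Loss and Its Curvature

The *curvature matrix* $A_i$ is the mean of $(x-x')(x-x')^\top$ over the positive–negative pairs of user $i$. An instance is *$(\mu,L)$-conditioned*, where $0<\mu\le L$, if $\mu I\preceq A_i\preceq LI$ for all $i$. Each loss then has a unique minimizer $u_i$, and
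$$\ell_i(w)=\ell_i^*+(w-u_i)^\top A_i(w-u_i),\qquad \ell_i^*=1-u_i^\top A_iu_i\ge0. \tag{2}$$
Every such quadratic comes from data.

**Proposition 1.** *Given rational $A\succ0$ and $u$ with $u^\top Au\le1$, one can construct in polynomial time a rational sample whose loss has curvature matrix $A$ and minimizer $u$.*

Throughout, we put
$$\alpha=(\mu^{-1}+\lambda_2^{-1})^{-1},\qquad\beta=(L^{-1}+\lambda_2^{-1})^{-1},\qquad R=\beta/\alpha .$$

## Optimization

**A closed-form approximation for the grouping subproblem.** Fix $P$. Let $v_i=u_i-P_i$, let $\bar v$ be the mean of the $v_i$, and let $c=\alpha U/(\alpha U+\lambda_1)$. Let $\hat Q$ project onto eigenvectors for the $d-\kappa$ smallest eigenvalues of
$$C=\sum_iv_iv_i^\top-cU\bar v\bar v^\top .$$
Define
$$\hat\theta=c\,\hat Q\bar v,\qquad \hat G_i=\Big(I-\hat Q+\frac{L}{L+\lambda_2}\hat Q\Big)(v_i-\hat\theta). \tag{3}$$

**Theorem 1 (Upper Bound).** *For every $(\mu,L)$-conditioned instance, all $\lambda_1\in[0,\infty]$ and $\lambda_2\in(0,\infty]$, and every fixed $P$,*
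$$\mathcal F(\hat\theta,\hat G,P)\le R\,\inf_{\theta,G}\mathcal F(\theta,G,P).$$

**Remark 1.** When $\lambda_1=\infty$, formula (3) is the shrinkage operator of Yang et al. (2019), applied once to $[v_1,\dots,v_U]$. On a Turing machine, (3) gives the ratio $R+\varepsilon$ in polynomial time. Indeed, if $\operatorname{rank}C\le\kappa$, then $\hat Q$ can be computed exactly. Otherwise $\operatorname{tr}(\hat QC)$ is at least inverse exponential in a polynomial of the input length, so polynomially many bits of precision suffice.

## Theoretical Analysis

All proofs are in the Supplementary Materials.

### Hardness of Detecting Flat Vectors

**Theorem 2.** *Fix $\varepsilon\in(0,1/3)$. Given a rational projection $\Pi$ on $\mathbb R^N$ and a positive integer $r\le N/2$, it is NP-hard to distinguish the following cases.*

- *YES: the range of $\Pi$ contains a vector $y$ that vanishes outside a set of $r$ coordinates and satisfies $\sum_ty_t^2=r$ and $\sum_ty_t^4\le3r$.*
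- *NO: $\|\Pi x\|^2\le\varepsilon\|x\|_1$ for every $x\in[-1,1]^N$.*

The usual encoding of Label Cover does not give this gap. A satisfying labeling puts one label on every vertex. A vector that puts many labels on few vertices can have entries of the same size, although it encodes no useful labeling.

To separate the two, we take a tensor power and examine it through many *views*. In each tensor factor, a view reveals nothing, the vertex, or the vertex together with its label. We scale the views so that a satisfying labeling produces the same magnitude in all of them. If any vector produces roughly the same magnitude in a constant fraction of the views, three of these views form a combinatorial line. The first two show that many vertices are used. The last two show that few labels are used at each vertex. A good labeling can then be decoded.

QP-Ratio asks for the maximum of $\sum_{i\ne j}a_{ij}x_ix_j/\sum_ix_i^2$ over nonzero $x\in\{-1,0,1\}^N$.

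**Corollary 1.** *QP-Ratio is NP-hard to approximate within any constant factor.*

### The Approximation Threshold

**Theorem 3 (Lower Bound).** *Fix rationals $0<\mu<L$. Fix weights $\lambda_1\in[0,\infty]$ and $\lambda_2,\lambda_3\in(0,\infty]$, each rational or infinite, and fix $\varepsilon\in(0,R-1)$. On $(\mu,L)$-conditioned instances, with $\kappa$ part of the input, it is NP-hard to approximate $\inf\mathcal F$ within the factor $R-\varepsilon$. In particular, it is NP-hard to find parameters that achieve this ratio.*

**Remark 2.** With $\lambda_3=\infty$, Theorems 1 and 3 show that $R$ is the exact threshold for the grouping subproblem. It equals $1$ when $\mu=L$, and it equals $L/\mu$ under a hard rank constraint. Since $R\to\infty$ as $\mu\to0$, no constant ratio is achievable without a lower bound on the curvature, unless $\mathsf P=\mathsf{NP}$.

**Remark 3.** Theorem 3 still holds if $\kappa\le\min\{d,U\}^{c_0}$, for any fixed $c_0>0$. It makes no claim for constant $\kappa$, or for methods allowed more than $\kappa$ unpenalized singular values. It concerns the training objective, not the test AUC. The degree of the polynomial reduction grows very quickly as $\varepsilon\to0$.

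## Conclusion

For conditioned instances with a variable number of groups, singular value shrinkage has the best constant approximation ratio for the grouping subproblem, unless $\mathsf P=\mathsf{NP}$. The lower bound also applies to the full three-factor objective. We leave open its exact threshold when the personalized factor is active.

---

# Supplementary Materials

## Losses and the Closed Form

### Proof of Proposition 1

Put $b=Au$. By Cauchy–Schwarz, $(w^\top b)^2\le(w^\top Aw)(u^\top Au)\le w^\top Aw$. Hence $A-bb^\top\succeq0$.

Symmetric Gaussian elimination writes $A-bb^\top$ as a sum of terms $(p/q)gg^\top$, with positive integers $p,q$ and rational $g$. We have $p/q=pq/q^2$, and the binary expansion of $pq$ expresses it as a sum of $O(1+\log pq)$ squares. After adding zero vectors, we obtain
$$A-bb^\top=\sum_{j=1}^{M^2}g_jg_j^\top,$$
with rational $g_j$ and a polynomially bounded integer $M\ge1$.

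Take one negative example at the origin, and the $2M^2$ positive examples $b\pm Mg_j$. The differences have mean $b$ and second moment $A$. The loss is therefore $1-2w^\top Au+w^\top Aw$. ∎

### Proof of Theorem 1

Let $F_0=\sum_i\ell_i^*+\lambda_3\sum_i\|P_i\|\ge0$, and define
$$\Phi(\theta,Q)=\alpha\sum_i\|Q(v_i-\theta)\|^2+\lambda_1\|\theta\|^2 .$$
For all vectors $v,g$ and all $Q\in\mathcal Q$,
$$\mu\|v-g\|^2+\lambda_2\|Qg\|^2\ge\mu\|Qv-Qg\|^2+\lambda_2\|Qg\|^2\ge\alpha\|Qv\|^2 .$$
By (1) and (2), $\inf_{\theta,G}\mathcal F\ge F_0+\min\Phi$.

For fixed $Q$, the function $\Phi$ is minimized at $\theta=cQ\bar v$, where it equals $\alpha\operatorname{tr}(QC)$. Thus $(\hat\theta,\hat Q)$ minimizes $\Phi$.

Write $z_i=\hat Q(v_i-\hat\theta)$. At the point (3), the excess loss $\ell_i-\ell_i^*$ plus $\lambda_2\|\hat Q\hat G_i\|^2$ is at most
$$L\Big(\frac{\lambda_2}{L+\lambda_2}\Big)^2\|z_i\|^2+\lambda_2\Big(\frac{L}{L+\lambda_2}\Big)^2\|z_i\|^2=\beta\|z_i\|^2 .$$
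If $\lambda_2=\infty$, the same bound holds because $\hat Q\hat G_i=0$ and $\beta=L$. By (1), $\mathcal F(\hat\theta,\hat G,P)\le F_0+R\min\Phi$. Since $R\ge1$, the theorem follows. ∎

## Hardness of Detecting Flat Vectors

### Tools

We use three published results.

**Smooth Label Cover** (Guruswami et al. 2016, in the form stated by Briët, Regev, and Saket 2017). An instance consists of a regular graph on $[n]$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{e,z}:\Sigma\to\Sigma'$ for each edge $e$ and each endpoint $z$ of $e$. A labeling $a:[n]\to\Sigma$ satisfies $e=(z,z')$ if $\pi_{e,z}(a(z))=\pi_{e,z'}(a(z'))$.

For every $\zeta>0$ there is $D=D(\zeta)$ such that the following holds for every $\gamma>0$, with alphabet sizes depending only on $\zeta$ and $\gamma$. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges, even when:

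- every preimage $\pi_{e,z}^{-1}(b)$ has at most $D$ elements;
- for each vertex $z$ and labels $a\ne a'$, at most a $\gamma$ fraction of the edges $e$ at $z$ have $\pi_{e,z}(a)=\pi_{e,z}(a')$.

**Density Hales–Jewett** (Furstenberg and Katznelson 1991). A *line* is a triple $w^0,w^1,w^2\in\{0,1,2\}^k$ for which there is a nonempty $J\subseteq[k]$ such that the three words agree outside $J$ and $w^b$ equals $b$ on $J$. For every $\eta>0$ there is $k$ such that every subset of $\{0,1,2\}^k$ of density at least $\eta$ contains a line.

**Sign families** (Alon, Babai, and Itai 1986). For a finite set $T$, one can construct in time polynomial in $|T|$ a multiset $\mathcal H$ of vectors in $\{\pm1\}^T$ whose uniform distribution has unbiased, 4-wise independent coordinates. By adding all negatives, we may assume that $\mathcal H$ is invariant under negation.

For $\sigma$ uniform in $\mathcal H$, the constant $1$ and the products $\sigma_t\sigma_{t'}$ over unordered pairs of distinct indices are orthonormal. Hence, for $B\succeq0$,
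$$\mathbb E\,\sigma^\top B\sigma=\operatorname{tr}B,\qquad\mathbb E(\sigma^\top B\sigma)^2\le(\operatorname{tr}B)^2+2\|B\|_F^2\le3(\operatorname{tr}B)^2. \tag{4}$$

### The Base Subspace

**Lemma 1.** *Fix $\xi\in(0,1)$. There is a polynomial-time reduction from SAT to rational subspaces $\mathcal X\subseteq\mathbb R^{[n]\times\Sigma}$, with $n$ a perfect square, that has the following properties.*

*(a) If the formula is satisfiable, then $\mathcal X$ contains the indicator of $\{(z,a(z)):z\in[n]\}$ for some labeling $a$.*

*(b) Suppose it is unsatisfiable. Let $p$ be a probability distribution of the form $p(z,a)=\sum_lf_l(z,a)^2$, with finitely many $f_l\in\mathcal X$. Then fewer than $\xi n$ vertices $z$ have $\max_ap(z,a)\ge\xi/n$.*

*Proof.* Use Smooth Label Cover with
$$\zeta=\xi^5/4096,\qquad D=D(\zeta),\qquad\Lambda=128D^2/\xi^2,\qquad\gamma=\xi/(4\Lambda^2).$$
Taking disjoint copies makes the number of vertices a square. Let $\mathcal X$ consist of all $f$ such that, for every edge $e=(z,z')$ and every $b\in\Sigma'$,
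$$\sum_{a\in\pi_{e,z}^{-1}(b)}f(z,a)=\sum_{a'\in\pi_{e,z'}^{-1}(b)}f(z',a'). \tag{5}$$
Part (a) is immediate.

For (b), set $F(z,a)=\sqrt n\,(f_l(z,a))_l$. These vectors satisfy (5), and $\sum_a\|F(z,a)\|^2$ has mean $1$ over $z$. Call $z$ *heavy* if some label $a_z$ has $\|F(z,a_z)\|\ge\sqrt\xi$. Suppose that at least $\xi n$ vertices are heavy.

Call $z$ *tame* if $\sum_a\|F(z,a)\|^2\le8/\xi$. At most $\xi n/8$ vertices are not tame. Define
$$\mathrm{Long}(z)=\{a:\|F(z,a)\|\ge\sqrt\xi/(4D)\},\qquad\mathrm{Short}(z)=\{a:\|F(z,a)\|\ge\sqrt\xi/2\}.$$
At a tame vertex, these lists have at most $\Lambda$ and $32/\xi^2$ elements, respectively.

Call an oriented edge $e=(z,z')$ *good* if $z$ is heavy, both endpoints are tame, and each of its two maps is injective on the long list of the corresponding endpoint. By regularity and smoothness, the fraction of good oriented edges is at least
$$\xi-2\cdot\frac\xi8-2\cdot\frac{\gamma\Lambda^2}2=\frac\xi2 .$$

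On a good edge, apply (5) with $b=\pi_{e,z}(a_z)$. All labels on the left other than $a_z$ are outside $\mathrm{Long}(z)$, so the left side has norm at least $3\sqrt\xi/4$. On the right, the labels outside $\mathrm{Long}(z')$ contribute norm at most $\sqrt\xi/4$, and at most one label is in $\mathrm{Long}(z')$. That label must therefore exist and belong to $\mathrm{Short}(z')$. Thus the two short lists contain a pair of labels that satisfies the edge.

Now label the vertices independently and uniformly from their short lists, choosing arbitrarily when a list is empty. The expected fraction of satisfied edges is at least $(\xi/2)(\xi^2/32)^2>\zeta$. This contradicts soundness. ∎

### Views and Their Levels

Given $\varepsilon$, set $\eta=(\varepsilon/49)^2$ and take $k$ from the density Hales–Jewett theorem. Then set
$$\delta=\eta4^{-k},\qquad\varphi=\delta\eta^2/4,\qquad\xi=\delta\varphi/2 .$$
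These constants depend only on $\varepsilon$. Take $\mathcal X$ from Lemma 1 with this $\xi$.

Let $\Omega=([n]\times\Sigma)^k$, with points $\omega=((z_1,a_1),\dots,(z_k,a_k))$. If $f\in\mathcal X^{\otimes k}\subseteq\mathbb R^\Omega$, then fixing all positions but one gives an element of $\mathcal X$.

For $w\in\{0,1,2\}^k$, the *view* $V_w(\omega)$ records the following at position $j$:

- nothing, if $w_j=0$;
- $z_j$, if $w_j=1$;
- $(z_j,a_j)$, if $w_j=2$.

Let $\nu_w=n^{|\{j:w_j=0\}|}$. A unit vector $f$ defines the distribution $p=f^2$ on $\Omega$. The *level* of an outcome $o$ of $V_w$ is
$$q(w,o)=\Pr_{\omega\sim p}[V_w(\omega)=o]\,/\,\nu_w .$$

**Lemma 2.** *Suppose the formula is unsatisfiable. For every unit vector $f\in\mathcal X^{\otimes k}$ and every $\tau>0$,*
$$\Pr\big[\eta\tau\le q(w,V_w(\omega))\le\tau/\eta\big]\le2\eta,$$
*where $w$ is uniform and $\omega\sim p$ is independent of $w$.*

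*Proof.* Say that $w$ *passes* at $\omega$ if the displayed event holds, and suppose that its probability exceeds $2\eta$. Then, with probability at least $\eta$ over $\omega$, the passing words have density at least $\eta$, and so they contain a line. There are fewer than $4^k$ lines. Hence there is a fixed line $w^0,w^1,w^2$, with set $J$, whose three words pass simultaneously with probability at least $\delta$.

For functions $Y,Y'$ of $\omega$, write $p(Y'\mid Y)$ for the conditional probability of the realized value of $Y'$ given the realized value of $Y$. All such probabilities refer to the original distribution $p$.

Let $X=V_{w^0}(\omega)$. The other two views are $(X,z_J)$ and $(X,z_J,a_J)$. Moreover, $\nu_{w^0}=n^{|J|}\nu_{w^1}$ and $\nu_{w^1}=\nu_{w^2}$. When all three words pass, dividing their levels gives
$$p(z_J\mid X)\le\eta^{-2}n^{-|J|},\qquad p(a_J\mid X,z_J)\ge\eta^2. \tag{6}$$

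Fix $j\in J$ and put $Y=(X,z_{J\setminus\{j\}})$. If a variable takes at most $M$ values, then its realized conditional probability, given any other variable, is below $\delta/(4M)$ with probability at most $\delta/4$. So, with probability at least $\delta/2$, we have (6) together with
$$p(z_{J\setminus\{j\}}\mid X)\ge\frac{\delta}{4n^{|J|-1}},\qquad p(z_j\mid Y)\ge\frac\delta{4n}.$$
These inequalities imply
$$p(z_j\mid Y)=\frac{p(z_J\mid X)}{p(z_{J\setminus\{j\}}\mid X)}\le\frac1{\varphi n},\qquad p(z_j,a_j\mid Y)\ge p(z_j\mid Y)\,p(a_J\mid X,z_J)\ge\frac\varphi n .$$

Choose a value of $Y$ given which the two bounds $p(z_j\mid Y)\le1/(\varphi n)$ and $p(z_j,a_j\mid Y)\ge\varphi/n$ hold with probability at least $\delta/2$. Let $p'$ be the conditional law of $(z_j,a_j)$ given this value. Each vertex contributes at most $1/(\varphi n)$ to that probability. Therefore at least $\delta\varphi n/2=\xi n$ vertices $z$ have a label $a$ with $p'(z,a)\ge\varphi/n\ge\xi/n$.

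However, $Y$ depends only on the positions other than $j$. So $p'$ is a sum of squares of rescaled restrictions of $f$, one for each setting of those positions that is compatible with the chosen value of $Y$. These restrictions lie in $\mathcal X$, which contradicts Lemma 1(b). ∎

### Proof of Theorem 2

Let $\mathcal H$ be a sign family on $\Omega$. The coordinates of the new space are the tuples $(w,o,l,\sigma)$, where $o$ is an outcome of $V_w$, $l\in[\nu_w]$ and $\sigma\in\mathcal H$. Map $f\in\mathcal X^{\otimes k}$ linearly to
$$y(w,o,l,\sigma)=\nu_w^{-1/2}\sum_{\omega:\,V_w(\omega)=o}\sigma_\omega f(\omega).$$
Let $\Pi$ be the projection onto the image, and let $r=3^kn^k|\mathcal H|$. Since $k$ is constant and $n$ is a square, $\Pi$ is rational and computable in polynomial time. Appending coordinates on which $\Pi$ vanishes ensures $N\ge2r$ and affects neither case.

**Satisfiable formulas.** Let $f$ be the $k$-th tensor power of the indicator in Lemma 1(a). For each $w$, the support of $f$ produces $n^k/\nu_w$ outcomes, and each of them arises from exactly $\nu_w$ points of the support. Thus $y$ vanishes outside the $r$ coordinates that belong to these outcomes. For each such $(w,o,l)$, equation (4) gives $\mathbb E_\sigma y^2=1$ and $\mathbb E_\sigma y^4\le3$. This is the YES case.

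**Unsatisfiable formulas.** Let $y$ be the image of a unit vector $f$. Group its coordinates by $(w,o,l)$. By (4), a group of level $q=q(w,o)$ has
$$\mathbb E_\sigma y^2=q,\qquad\mathbb E_\sigma|y|\le\sqrt q,\qquad\mathbb E_\sigma y^4\le3q^2 .$$
In particular, the coordinates that belong to $(w,o)$ carry the fraction $3^{-k}\Pr[V_w=o]$ of $\|y\|^2$.

Let $x\in[-1,1]^N$ be nonzero. Put $\tau=\|y\|^2/\|x\|_1$ and $M=\|y\|\,\|x\|_1^{1/2}$. We split $\sum_t|x_ty_t|$ into three parts.

1. *Levels in $[\eta\tau,\tau/\eta]$.* By Lemma 2, these coordinates carry at most $2\eta\|y\|^2$ of the squared norm. Since $\|x\|^2\le\|x\|_1$, they contribute at most $\sqrt{2\eta}\,M$.

2. *Levels above $\tau/\eta$.* Here $\sqrt q\le q\sqrt{\eta/\tau}$. The contribution is at most $\sqrt{\eta/\tau}\,\|y\|^2=\sqrt\eta\,M$.

3. *Levels below $\eta\tau$.* The sum of $y_t^4$ over these coordinates is at most $3\eta\tau\|y\|^2$. Use $|x_ty_t|\le h|x_t|+y_t^4/h^3$ with $h=\eta^{1/4}\sqrt\tau$. The contribution is at most $4\eta^{1/4}M$.

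Hence $|\langle x,y\rangle|\le7\eta^{1/4}\|y\|\,\|x\|_1^{1/2}$. By scaling, this holds for all $y$ in the range of $\Pi$. It follows that $\|\Pi x\|^2\le49\sqrt\eta\,\|x\|_1=\varepsilon\|x\|_1$, which is the NO case. ∎

### Proof of Corollary 1

If some $\Pi_{ii}>\varepsilon$, the instance of Theorem 2 cannot be a NO instance, and we output a fixed QP-Ratio instance of value $1$. Otherwise take $a_{ij}=\Pi_{ij}$ for $i\ne j$. In the NO case the optimum is at most $\varepsilon$.

In the YES case let $x=\operatorname{sign}(y)$. Hölder's inequality gives $\|y\|_1\ge r/\sqrt3$, so
$$\|\Pi x\|^2\ge\frac{\langle x,y\rangle^2}{\|y\|^2}\ge\frac r3\ge\frac{\|x\|^2}3 .$$
After removing the diagonal, the optimum is at least $1/3-\varepsilon$. The constant $\varepsilon$ can be arbitrarily small. ∎

## The Approximation Threshold

### Construction of the Users

Fix an integer $m\ge2$. Take an instance $(\Pi,r)$ of Theorem 2 with parameter $\varepsilon_0=1/(m(m+2))$.

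Let $T=[N]^m$. The features are indexed by $(t,i)\in T\times[m]$, and we set
$$d=mN^m,\qquad\kappa=d-r^m .$$
Thus $\mathcal Q$ consists of the projections of rank $r^m$.

Let $\Pi_i$ be the projection on $\mathbb R^T$ that applies $\Pi$ along the $i$-th index of $t$. Let $K=\Pi_1\oplus\dots\oplus\Pi_m$, which is a projection on $\mathbb R^d$. Let $\mathbf 1_j$ be the indicator of $T\times\{j\}$.

Now let $\mathcal H$ be a sign family on $T$ that is invariant under negation. For $\sigma\in\mathcal H$, let $D_\sigma$ multiply coordinate $(t,i)$ by $\sigma_t$, and put $K_\sigma=D_\sigma KD_\sigma$. There is one user for each $(\sigma,j)\in\mathcal H\times[m]$, with
$$u=s\,D_\sigma\mathbf 1_j,\qquad A=\mu K_\sigma+L(I-K_\sigma).$$
The scale $s$ is chosen below. We omit user subscripts, and $\sum_u$ denotes a sum over all users. The instance is $(\mu,L)$-conditioned, and
$$A^{-1}+\lambda_2^{-1}I=\alpha^{-1}K_\sigma+\beta^{-1}(I-K_\sigma). \tag{7}$$

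Pairwise independence gives $\sum_uuu^\top=s^2|\mathcal H|I$. Hence $U\ge d$, and every $Q\in\mathcal Q$ satisfies
$$\sum_u\|Qu\|^2=\Delta,\qquad\text{where }\Delta=s^2|\mathcal H|r^m. \tag{8}$$

All users have the same value $u^\top Au=s^2H$, where
$$H=N^{m-1}\big(LN-(L-\mu)\mathbf 1^\top\Pi\mathbf 1\big)\ge\mu N^m .$$
By bisection, choose a rational $s>0$ of polynomial length with $s^2H\le1\le s^2(H+r^m/m^2)$. Then
$$\sum_u\ell^*=U(1-s^2H)\le\frac\Delta m,\qquad s^2r^m\le\frac{2^{-m}}\mu. \tag{9}$$
Proposition 1 supplies the examples of each user. For fixed $m$, the whole construction takes polynomial time.

### The Two Cases

**Lemma 3.** *In the YES case, some $Q\in\mathcal Q$ satisfies $\sum_u\|(I-K_\sigma)Qu\|^2\le10\Delta/m$.*

*Proof.* Let $y$ be the YES vector and $S$ its set of $r$ coordinates. For $t\in S^m$, let $g_t=(y_{t_1},\dots,y_{t_m})^\top$, and let $Q_t$ be a rank-one projection on $\mathbb R^m$ whose range contains $g_t$. Let $X_t$ be $g_tg_t^\top/m$ with its diagonal set to zero. For $t\notin S^m$, put $Q_t=X_t=0$. The block-diagonal matrix $Q=\bigoplus_tQ_t$ belongs to $\mathcal Q$ and commutes with every $D_\sigma$.

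For $t\in S^m$,
$$\|Q_t-X_t\|_F^2\le2\Big(1-\frac{\|g_t\|^2}m\Big)^2+\frac2{m^2}\sum_iy_{t_i}^4 .$$
When $t$ is uniform in $S^m$, the variables $y_{t_i}^2$ are independent, with mean $1$ and second moment at most $3$. The right side therefore has mean at most $4/m+6/m=10/m$.

Fix $j$ and consider the vector $(t,i)\mapsto(X_t)_{ij}$. For each $i$, its dependence on $t_i$, with the other indices fixed, is a multiple of $y$. So this vector lies in the range of $K$. The vector $Q\mathbf 1_j$ has entries $(Q_t)_{ij}$. Hence
$$\sum_j\|(I-K)Q\mathbf 1_j\|^2\le\sum_t\|Q_t-X_t\|_F^2\le10r^m/m .$$
Finally, $(I-K_\sigma)Qu=sD_\sigma(I-K)Q\mathbf 1_j$. Multiplying the last bound by $s^2|\mathcal H|$ proves the lemma. ∎

**Lemma 4.** *In the NO case, every $Q\in\mathcal Q$ satisfies*
$$\sum_u\|K_\sigma Qu\|^2\le\frac\Delta m,\qquad\sum_u\|Qu\|^4\le\frac{3\cdot2^{-m}}\mu\,\Delta .$$

*Proof.* Apply the NO condition along the $i$-th index and sum over the other indices. This gives $\|\Pi_ix\|^2\le\varepsilon_0\|x\|_1$ for all $x\in[-1,1]^T$. In particular, $\|\Pi_ie_t\|^2\le\varepsilon_0$ for every standard basis vector $e_t$.

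Write $Q^{ij}$ for the $T\times T$ blocks of $Q$. Fix $i,j$ and let $B=Q^{ij}$. The $i$-th block of the vector $D_\sigma QD_\sigma\mathbf 1_j$ is
$$x_\sigma=\operatorname{diag}(B)+\sum_{\{t,t'\}}\sigma_t\sigma_{t'}\,(B_{tt'}e_t+B_{t't}e_{t'}),$$
where $\operatorname{diag}(B)$ is the vector of diagonal entries, and the sum is over unordered pairs of distinct indices. The entries of $Q$ lie in $[-1,1]$. By orthonormality of the sign products,
$$\mathbb E_\sigma\|\Pi_ix_\sigma\|^2\le\varepsilon_0\|\operatorname{diag}(B)\|_1+2\varepsilon_0\|B\|_F^2 .$$

Since $Q\succeq0$, we have $|Q^{ij}_{tt}|\le(Q^{ii}_{tt}+Q^{jj}_{tt})/2$. Therefore
$$\sum_{i,j}\|\operatorname{diag}(Q^{ij})\|_1\le m\operatorname{tr}Q=mr^m .$$
Also $\sum_{i,j}\|Q^{ij}\|_F^2=r^m$. Because $\|K_\sigma Qu\|=s\|KD_\sigma QD_\sigma\mathbf 1_j\|$, we obtain
$$\sum_u\|K_\sigma Qu\|^2\le(m+2)\varepsilon_0\Delta=\Delta/m .$$

For the second bound, note that $\|Qu\|^2=s^2\sigma^\top Q^{jj}\sigma$. By (4),
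$$\sum_u\|Qu\|^4\le3s^4|\mathcal H|\sum_j(\operatorname{tr}Q^{jj})^2\le3s^2r^m\Delta .$$
Now apply (9). ∎

### Proof of Theorem 3

**The YES case.** Take $Q$ from Lemma 3, and set $\theta=0$ and $P=0$. For every vector $z$,
$$\min_g\big\{(z-g)^\top A(z-g)+\lambda_2\|g\|^2\big\}=z^\top(A^{-1}+\lambda_2^{-1}I)^{-1}z .$$
For each user, let $g$ be the minimizer for $z=Qu$, and choose the column $G_u=u-Qu+g$. Then $u-G_u=z-g$ and $\|QG_u\|\le\|g\|$. By (1), (2), (7), (8) and (9),
$$\inf\mathcal F\le\sum_u\Big(\ell^*+\alpha\|Qu\|^2+(\beta-\alpha)\|(I-K_\sigma)Qu\|^2\Big)\le\Big(\alpha+\frac{1+10\beta}m\Big)\Delta. \tag{10}$$

**The NO case.** Take any $(\theta,G,P)$ with finite objective, and let $Q$ attain the minimum in (1). Call a user *kept* if $2\beta\|Qu\|\le\lambda_3$. Put $\psi=\beta Qu$ for kept users, and $\psi=0$ for the others. The users $(\sigma,j)$ and $(-\sigma,j)$ have opposite vectors $\psi$, so $\sum_u\psi=0$.

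Let $e=u-\theta-G_u-P_u$. Since $Q\psi=\psi$ and $2\|\psi\|\le\lambda_3$, we have
$$\begin{aligned}e^\top Ae&\ge2\psi^\top e-\psi^\top A^{-1}\psi,\\ \lambda_2\|QG_u\|^2&\ge2\psi^\top G_u-\lambda_2^{-1}\|\psi\|^2,\\ \lambda_3\|P_u\|&\ge2\psi^\top P_u .\end{aligned}$$
If a weight is infinite, both sides of its inequality are zero.

Add these inequalities over all users. The terms in $G$, $P$ and $\theta$ on the right cancel. The remaining terms of $\mathcal F$ are nonnegative, so (7) gives
$$\mathcal F\ge\sum_u\Big(2\psi^\top u-\psi^\top(A^{-1}+\lambda_2^{-1}I)\psi\Big)=\beta\sum_{u\text{ kept}}\Big(\|Qu\|^2-(R-1)\|K_\sigma Qu\|^2\Big).$$
A user who is not kept satisfies $\|Qu\|^2\le(2\beta/\lambda_3)^2\|Qu\|^4$. By (8) and Lemma 4,
$$\inf\mathcal F\ge\beta\Big(1-\frac{R-1}m-\frac{12\beta^2\,2^{-m}}{\mu\lambda_3^2}\Big)\Delta. \tag{11}$$

**The gap.** The ratio of the bound (11) to the bound (10) depends only on $m$ and the fixed parameters, and it tends to $\beta/\alpha=R$ as $m\to\infty$. Choose a constant $m$ for which it exceeds $R-\varepsilon$. The number $\Delta$ is computed by the reduction. An approximation of $\inf\mathcal F$ within $R-\varepsilon$ therefore distinguishes the two cases of Theorem 2. Parameters that achieve this ratio do so as well, because their objective can be evaluated to the required precision in polynomial time. ∎

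### Proof of Remark 3

Repeating the multiset $\mathcal H$ increases $U$ without changing $\kappa$ or any step of the proof. To increase $d$, append features on which every $u$ vanishes, and extend every $A$ by a diagonal block $LI$. Deleting the new rows of $(\theta,G,P)$ increases no term of $\mathcal F$, and appending zero rows changes none. The optimum is therefore unchanged. Polynomially many repetitions and new features give $\min\{d,U\}\ge\kappa^{1/c_0}$. ∎
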